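# Joint Communication and Sensing with Ergodic or Mixing Markov States: Short Proofs of a Corrected Open Loop Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the open loop capacity-distortion formula of Lindstrom and Bloch for joint communication and sensing (JCAS) with a Markov state. The formula is false as stated, even for a stationary binary chain and a noiseless link. We show that it becomes true when its sum of per-letter mutual informations is replaced by the block mutual information, provided that the state is stationary and ergodic, the distortion measure is time invariant, and the distortion level exceeds its minimum. For mixing chains with any initial law and time varying distortion measures, we prove a version in which the cost constraint is imposed on each codeword. The proofs use a greedy code and Chebyshev's inequality, together with the ergodic theorem in the stationary case.

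## I. Introduction

In JCAS, one waveform both carries a message and probes a state. For i.i.d. states, the estimation error acts as an additive input cost, and the tradeoff is the capacity of a cost constrained channel [2], [3]. For states with memory, [4] gives information spectrum formulas, [5] gives a directed information formula for closed loop encoders, and [6] studies adaptive tracking of a Gauss-Markov target.

The closest work is that of Lindstrom and Bloch. For a Markov state and an open loop encoder, [1, Theorem 1] asserts that

$$C^{(\mathrm{open})}(D)=\lim_{n\to\infty}\ \max_{P_{X^n}\in\overrightarrow{\mathcal P}_D^{(n)}}\frac1n\sum_{i=1}^n I(X_i;Y_i|S_i),\tag{1}$$

where $\overrightarrow{\mathcal P}_D^{(n)}$ contains the input laws with expected sensing cost at most $D$.

**Statement (1) is false in general, so we prove corrected versions of it.** The achievability argument in [1] uses independent input letters, while the maximum ranges over all joint laws. Replacing a law by the product of its marginals preserves the objective in (1), but it can violate the constraint. Proposition 1 turns this observation into a counterexample. We know of no earlier correction.

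Theorem 1 repairs (1) for stationary ergodic states, time invariant distortion and $D>D_{\min}$, changing only the objective. Theorem 2 allows any initial law and time varying distortion under a mixing assumption. Some assumption on the chain is unavoidable, as Section V shows. Corollary 1 records what remains true of the per-letter expression.

The argument in [1] combines a random codebook, the information spectrum formula, an assumption of information stability, a Hoeffding inequality for Markov chains [11], and a separate distortion analysis. We instead select codewords one at a time among the sequences of low sensing cost. The distortion and maximal error requirements then hold by construction, and only a weak law of large numbers remains to be proved.

The tools have classical sources. The greedy selection is Feinstein's [7]. The staggered blocks in Theorem 1 and the optimality condition in Theorem 2 follow Gallager [8, Sec. 9.8 and Thm. 4.5.1]. Ahlswede and Dueck [9] extracted good codes from a prescribed set of words for memoryless channels. Lemma 3 is modeled on a conditional variance bound of Polyanskiy and Verdú [10, proof of Thm. 5] for memoryless channels with positive transition probabilities.

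Sections II and III fix the notation and the model. Section IV states the results, and Section V gives the examples. The remaining proofs are in the appendices.

## II. Notation

We write $x^n=(x_1,\dots,x_n)$, $x_k^j=(x_k,\dots,x_j)$ and $[1;n]=\{1,\dots,n\}$. Logarithms are natural, and $h_b$ is the binary entropy function. The total variation distance is $\mathbb V(P,Q)=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. For a random variable $T$, $\|T\|_2=E[T^2]^{1/2}$. A maximum or supremum over an empty set equals $-\infty$.

## III. System Model

We use the model of [1]. The state $S_0,S_1,\dots$ is a Markov chain independent of the message. A memoryless channel $P_{YZ|XS}$ delivers $Y_i$ to the receiver and a measurement $Z_i$ to the transmitter. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, while states and measurements are real valued. Let $W(y|x,s)$ be the $Y$-marginal of the channel and let $L=\log|\mathcal Y|$.

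An open loop $(M,n)$ code has three parts:

1. codewords $x^n(m)$ for a uniform message $m\in[1;M]$;
2. causal estimators $\hat S_i=g_i(X^i,Z^i)$;
3. a decoder that observes $(Y^n,S^n)$.

Its maximal error probability is $P_c^{(n)}$. For nonnegative distortion measures $d_i$, its distortion is $\Delta^{(n)}=\frac1{n+1}\sum_{i=0}^nE[d_i(S_i,\hat S_i)]$. The initial estimate is given, and its expected distortion is a constant $\rho_0$.

**Definition 1 (Achievability).** A pair $(R,D)$ of nonnegative numbers is achievable if, for every $\varepsilon>0$, there are codes of arbitrarily large length with
$$P_c^{(n)}\le\varepsilon,\qquad\Delta^{(n)}\le D+\varepsilon,\qquad\tfrac1n\log M\ge R-\varepsilon.$$
The supremum of such $R$ is $C^{(\mathrm{open})}(D)$.

## IV. Main Results

For a fixed input $x^i$, let $g_i^*(x^i,z^i)$ minimize $E[d_i(S_i,\hat s)|Z^i=z^i]$ over $\hat s$. As in [1], we assume that a measurable minimizer exists. Averaging over $Z^i$ shows that no causal estimator has smaller expected distortion. Call this least value $\rho_i(x^i)$. The *sensing cost* is

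$$c(x^n)=\frac1{n+1}\Big(\rho_0+\sum_{i=1}^n\rho_i(x^i)\Big),$$

which, again as in [1], is assumed to be at most a constant $D_{\max}$. Define

$$\mathcal A_n(D)=\{x^n:c(x^n)\le D\},\qquad\overrightarrow{\mathcal P}_D^{(n)}=\{P_{X^n}:E[c(X^n)]\le D\},$$

and $D_{\min}=\limsup_n\min_{x^n}c(x^n)$. With $X^n\sim P$ independent of the states, put

$$\begin{aligned}
C_n(D)&=\max_{P(\mathcal A_n(D))=1}\tfrac1nI(X^n;Y^n|S^n),\\
\bar C_n(D)&=\max_{P\in\overrightarrow{\mathcal P}_D^{(n)}}\tfrac1nI(X^n;Y^n|S^n),\\
U_n(D)&=\max_{P\in\overrightarrow{\mathcal P}_D^{(n)}}\tfrac1n\textstyle\sum_{i=1}^nI(X_i;Y_i|S_i).
\end{aligned}$$

The right side of (1) is $\lim_nU_n(D)$. Since the channel is memoryless,

$$\sum_iI(X_i;Y_i|S_i)-I(X^n;Y^n|S^n)=\sum_iH(Y_i|S_i)-H(Y^n|S^n)\ge0,\tag{2}$$

with equality for independent inputs. Hence $C_n\le\bar C_n\le U_n$.

For an input law $P$, let $Q(y^n|s^n)=\sum_{x^n}P(x^n)W^n(y^n|x^n,s^n)$. The information density

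$$\imath=\log\frac{W^n(Y^n|X^n,S^n)}{Q(Y^n|S^n)}$$

has mean $I(X^n;Y^n|S^n)$. The following two lemmas hold for every chain.

**Lemma 1.** For all $D\ge0$ and $\delta>0$, $\ C^{(\mathrm{open})}(D)\le\limsup_nC_n(D+\delta)$.

**Lemma 2 (Feinstein).** Fix an input law $P$, a set $\mathcal A\subseteq\mathcal X^n$, $\varepsilon\in(0,1)$ and $\gamma\in\mathbb R$. There is a code with codewords in $\mathcal A$, $P_c^{(n)}\le\varepsilon$ and
$$M\ge e^\gamma\big(\varepsilon P(\mathcal A)-\mathbb P(\imath\le\gamma)\big),$$
whenever the right side is positive.

*Proof.* See Appendix A for both lemmas. ∎

Our first theorem keeps the constraint set and the limit of (1).

**Theorem 1.** Suppose that the state is stationary and ergodic and that $d_i=d$ for all $i\ge1$. For every $D>D_{\min}$, the following limit exists, and

$$C^{(\mathrm{open})}(D)=\lim_{n\to\infty}\ \max_{P_{X^n}\in\overrightarrow{\mathcal P}_D^{(n)}}\frac1nI(X^n;Y^n|S^n).\tag{3}$$

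*Proof.* See Appendix B. ∎

*Remark 1:* By Definition 1, $C^{(\mathrm{open})}$ is right continuous. Its value at $D_{\min}$ is therefore the limit of (3) as $D\downarrow D_{\min}$.

A chain started from a known state is usually not stationary. To cover that case and time varying $d_i$, we use the following condition.

**Assumption 1.** Either $W(y|x,s)$ does not depend on $s$, or the chain is mixing in the sense that
$$\beta(k)=\sup_{t\ge1}E\big[\mathbb V(P_{S_{t+k}|S_t},P_{S_{t+k}})\big]\to0\quad\text{as }k\to\infty.$$

*Remark 2:* A homogeneous chain is mixing, whatever its initial law, if some law $\pi$ satisfies $r_k(s)=\mathbb V(P_{S_k|S_0=s},\pi)\to0$ for every $s$. Indeed, the $t$-th term of the supremum is at most $2E[r_k(S_t)]$, which vanishes for each fixed $t$ by dominated convergence. The bound $E[r_k(S_t)]\le\int r_k\,d\pi+E[r_t(S_0)]$ makes the convergence uniform in $t$. This covers finite irreducible aperiodic chains and stable Gauss-Markov models with nondegenerate noise.

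**Lemma 3.** Under Assumption 1, $\ v_n=\sup_P\,n^{-2}\big\|\imath-E[\imath|X^n]\big\|_2^2\to0$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Under Assumption 1, for any distortion measures $d_i$ and every $D\ge0$,

$$C^{(\mathrm{open})}(D)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ C_n(D+\delta).\tag{4}$$

*Proof.* See Appendix D. ∎

We close the section by returning to the per-letter expression.

**Corollary 1.**

1. For every chain and every $\delta>0$, $\ C^{(\mathrm{open})}(D)\le\limsup_nU_n(D+\delta)$.
2. Under Assumption 1, any sequence of product laws $P_{X^n}\in\overrightarrow{\mathcal P}_D^{(n)}$ satisfies $\limsup_n\frac1n\sum_iI(X_i;Y_i|S_i)\le C^{(\mathrm{open})}(D)$.
3. Under the hypotheses of Theorem 1, formula (1) holds if each $\rho_i(x^i)$ depends only on $x_i$. This is the case for i.i.d. states, and when $P_{Z|XS}$ does not depend on the input.

*Proof.* See Appendix E. ∎

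## V. Finite State Examples

In the examples with $Y=X$, we use the identity $C_n(D)=\frac1n\log|\mathcal A_n(D)|$.

### A. Failure of the Per-Letter Formula

Let the state be a stationary chain on $\{0,1\}$ that flips with probability $1/4$ at each step. Take binary inputs, $Y_i=X_i$, $Z_i=X_iS_i$, and Hamming distortion. This measurement model also appears in [5].

**Proposition 1.** For this system and $1/8<D<5/32$, the right side of (1) equals $\log2$, but $C^{(\mathrm{open})}(D)<\log2$.

*Proof.* Let $i\ge2$. There are three cases.

- If $x_i=1$, the state is observed and $\rho_i=0$.
- If $x_{i-1}x_i=10$, the last observed state is $S_{i-1}$ and $\rho_i=1/4$.
- If $x_{i-1}x_i=00$, the measurements are a function of $S^{i-2}$. Since $\mathbb P(S_i\ne S_{i-2}|S_0^{i-2})=3/8$, we have $\rho_i\ge3/8$.

The words $0101\cdots$ and $1010\cdots$ thus cost $1/8+O(1/n)$. For large $n$, the uniform law on these two words belongs to $\overrightarrow{\mathcal P}_D^{(n)}$. It makes every $X_i$ uniform, so $U_n(D)=\log2$.

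Now fix $D'\in(D,5/32)$. The three cases give $\rho_i\ge w(x_{i-1},x_i)$, where $w(1,0)=1/4$, $w(0,0)=3/8$, and $w=0$ otherwise. For a uniformly random word, $w(X_{i-1},X_i)$ has mean $5/32$. The terms with even $i$ are i.i.d., and so are those with odd $i$.

If $c(X^n)\le D'$, one of these two families has average at most $\frac{n+1}{n-1}D'$. By the Chernoff bound, this has probability at most $e^{-\kappa n}$ for some $\kappa>0$ and all large $n$. Hence $|\mathcal A_n(D')|\le2^ne^{-\kappa n}$, and Lemma 1 gives $C^{(\mathrm{open})}(D)\le\log2-\kappa$. ∎

### B. Size of the Gap

Let $S_i=(B_{i-1},B_i)$, where the $B_i$ are independent fair bits. Take binary inputs, $Y_i=X_i$ and $Z_i=B_{i-1+X_i}$. The distortion is the Hamming error in $B_{i-1}$.

For $i\ge2$, this bit has been observed by time $i$ unless $x_{i-1}x_i=01$, in which case $\rho_i=1/2$. A word with $r$ changes of symbol therefore costs $r/(4n)+O(1/n)$, and there are $2\binom{n-1}{r}$ such words. Since $\beta(k)=0$ for $k\ge2$, Theorem 2 yields

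$$C^{(\mathrm{open})}(D)=h_b(4D),\qquad0\le D\le1/8.$$

The uniform law on the two constant words shows that the right side of (1) is $\log2$ for every $D>0$. As $D\downarrow0$, the error in (1) approaches the entire capacity of the link.

### C. Role of the Hypotheses

*Some assumption on the chain is needed.* Let $S_i=S_0$ be a fair bit, $Y_i=X_iS_i$ with binary inputs, and $d_i\equiv0$. Then $C_n=\bar C_n=U_n=\frac12\log2$. The output carries no information when $S_0=0$, so every code with $M\ge2$ has $P_c^{(n)}\ge1/2$. The capacity is zero.

*Formula (3) can fail for a mixing chain with a known initial state.* Let $A_i,B_i$, $i\ge1$, be independent fair bits, and let $A_0=B_0=0$. Put $S_i=(A_{i-1},B_{i-1},A_i,B_i)$, with $S_0=0$ and $\rho_0=0$. Take $\mathcal X=\{0,1,2\}$ and $Y_i=X_i$. The measurement is $A_i\oplus A_{i-1}$ if $X_i=0$ and $B_i\oplus B_{i-1}$ otherwise. An error in $A_i$ costs $4$, and an error in $B_i$ costs $2$.

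One missed increment makes the corresponding bit unpredictable forever. Thus $\rho_i=1$ if $x^i$ is all zero, $\rho_i=2$ if it contains no zero, and $\rho_i=3$ otherwise. An equal mixture of the zero word and a uniform word in $\{1,2\}^n$ gives $\bar C_n(3/2)\ge\frac12\log2$.

However, for $\delta<1/2$ and large $n$, every word in $\mathcal A_n(3/2+\delta)$ begins with at least $(3/4-\delta/2)n-1$ zeros. Lemma 1 gives $C^{(\mathrm{open})}(3/2)\le\frac14\log3<\frac12\log2$. This is why (4) constrains each codeword.

## Appendix A: Proof of Lemmas 1 and 2 (Coding bounds)

### A. Converse Proof

Let $(R,D)$ be achievable, and take a code from Definition 1 with $\varepsilon<\min\{1,\delta/2\}$. The average cost of its codewords is at most $\Delta^{(n)}\le D+\delta/2$. By Markov's inequality, at least a fraction $\theta=\delta/(2D+2\delta)$ of the messages have codewords in $\mathcal A_n(D+\delta)$.

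Draw the message uniformly from this subset. The error probability is still at most $\varepsilon$, so Fano's inequality and data processing give

$$(1-\varepsilon)\log(\theta M)\le I(X^n;Y^n|S^n)+\log2\le nC_n(D+\delta)+\log2.$$

Divide by $n$, let $n\to\infty$ along the available lengths, and then let $\varepsilon\to0$. This proves Lemma 1. ∎

### B. Achievability Proof

For a word $x\in\mathcal X^n$, let $\mu_x$ be the law of $(S^n,Y^n)$ when $x$ is sent, and let $\mu=\sum_xP(x)\mu_x$. The set

$$\mathcal T_x=\{(s^n,y^n):W^n(y^n|x,s^n)>e^\gamma Q(y^n|s^n)\}$$

satisfies $\mu(\mathcal T_x)\le e^{-\gamma}$.

Start with $\mathcal B=\emptyset$. While some $x\in\mathcal A$ has $\mu_x(\mathcal T_x\setminus\mathcal B)\ge1-\varepsilon$, add it to the code with decoding set $\mathcal T_x\setminus\mathcal B$, and replace $\mathcal B$ by $\mathcal B\cup\mathcal T_x$. No word is chosen twice, so the procedure stops, say with $M$ words. Each has error probability at most $\varepsilon$.

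At that point, every $x\in\mathcal A$ satisfies $\varepsilon<\mu_x(\mathcal T_x^c)+\mu_x(\mathcal B)$. Multiplying by $P(x)$ and summing gives

$$\varepsilon P(\mathcal A)\le\mathbb P(\imath\le\gamma)+\mu(\mathcal B)\le\mathbb P(\imath\le\gamma)+Me^{-\gamma}.$$

This proves Lemma 2. ∎

## Appendix B: Proof of Theorem 1 (Stationary capacity)

Let $u(x^n)=\sum_{i=1}^n\rho_i(x^i)$. Then $u/n-c=(c-\rho_0)/n$, which is $O(1/n)$ uniformly in $x^n$. An estimator may discard its past and restart, so stationarity gives

$$u(x^n\tilde x^k)\le u(x^n)+u(\tilde x^k).\tag{5}$$

Let $a_n(D)$ be the maximum of $I(X^n;Y^n|S^n)$ subject to $E[u(X^n)]\le nD$. For $D>D_{\min}$, we have $0\le a_n(D)\le nL$ for all $n\ge n_0$, where $n_0$ depends on $D$. Concatenating independent inputs adds their mutual informations, so (5) gives $a_{n+k}\ge a_n+a_k$. Writing $n=\ell k+r$ with $n_0\le r<n_0+k$, we get $a_n\ge\ell a_k$. Hence

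$$a(D)=\lim_n\frac{a_n(D)}n=\sup_k\frac{a_k(D)}k.$$

Mutual information is concave in the input law and the constraint is linear. Thus $a$ is concave, and hence continuous, on $(D_{\min},\infty)$. For each $\delta>0$ and large $n$, we have $a_n(D-\delta)\le n\bar C_n(D)\le a_n(D+\delta)$. It follows that $\bar C_n(D)\to a(D)$.

### A. Converse Proof

Lemma 1 and $C_n\le\bar C_n$ give $C^{(\mathrm{open})}(D)\le a(D+\delta)$. Let $\delta\downarrow0$.

### B. Achievability Proof

Fix $k$ with $a_k(D)\ge0$, a law $P$ attaining $a_k(D)$, and $\varepsilon\in(0,1)$. It suffices to achieve $R=a_k(D)/k$.

1) *Input law:* Form $X^n$ from $k$ independent segments. Each consists of $\ell$ independent blocks with law $P$, followed by one fixed letter. Thus $n=k(k\ell+1)$, and we let $\ell\to\infty$. The fixed letters shift the blocks through all phases modulo $k$, which accommodates periodic chains.

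2) *Analysis of the cost:* By (5), $u(X^n)$ is at most a constant plus a sum of $k\ell$ bounded i.i.d. terms with mean at most $kD$. Therefore $\mathbb P(X^n\in\mathcal A_n(D+\varepsilon))\to1$.

3) *Analysis of the information density:* Given $S^n$, the variable $\imath$ is a sum of $k\ell$ independent block densities. Each has conditional second moment at most $4|\mathcal Y|^k$, because $p\log^2p\le1$ on $[0,1]$. By Chebyshev's inequality, $(\imath-E[\imath|S^n])/n\to0$ in probability.

A block at times $t+1,\dots,t+k$ has conditional mean $f_t=f(S_{t+1}^{t+k})$, where $f(s^k)=I(X^k;Y^k|S^k=s^k)\in[0,kL]$. By Birkhoff's ergodic theorem, the limits

$$F_r=\lim_{N\to\infty}\frac1N\sum_{j=0}^{N-1}f_{r+jk},\qquad0\le r<k,$$

exist almost surely. Their average is $\lim_N\frac1N\sum_{t<N}f_t$, which equals $E[f_0]=a_k(D)$ by ergodicity.

The blocks of segment $r$ have $t=r+jk$ with $r\ell\le j<(r+1)\ell$. The average of their conditional means therefore tends to $(r+1)F_r-rF_r=F_r$. Hence $\imath/n\to R$ in probability.

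4) *Codebook and estimation:* Apply Lemma 2 with $\mathcal A=\mathcal A_n(D+\varepsilon)$ and $\gamma=n(R-\varepsilon/2)$. For large $\ell$, it gives $P_c^{(n)}\le\varepsilon$ and $M\ge\frac\varepsilon2e^\gamma\ge e^{n(R-\varepsilon)}$. The estimators $g_i^*$ give $\Delta^{(n)}\le D+\varepsilon$. ∎

## Appendix C: Proof of Lemma 3 (Conditional variance)

If $W$ does not depend on the state, neither does the law of $(X^n,\imath)$, and we may replace the chain by a deterministic one. We therefore assume $\beta(k)\to0$.

1) *Deleting outputs:* For $\mathcal J\subseteq[1;n]$, define

$$\imath_{\mathcal J}=\log\frac{\prod_{i\in\mathcal J}W(Y_i|X_i,S_i)}{\sum_{x^n}P(x^n)\prod_{i\in\mathcal J}W(Y_i|x_i,S_i)}.$$

Let $b=n-|\mathcal J|$. Then $\imath-\imath_{\mathcal J}=\log(p/q)$, where $p$ and $q$ are the conditional probabilities of the $b$ deleted outputs given $(X^n,S^n,Y_{\mathcal J})$ and $(S^n,Y_{\mathcal J})$, respectively. These outputs take at most $e^{bL}$ values, so

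$$E\big[e^{|\imath-\imath_{\mathcal J}|}\big]\le E[1/p]+E[1/q]\le2e^{bL}.$$

Thus $\mathbb P(|\imath-\imath_{\mathcal J}|>bL+t)\le2e^{-t}$. Integrating against $2t\,dt$ gives

$$\big\|(|\imath-\imath_{\mathcal J}|-bL)^+\big\|_2\le2.\tag{6}$$

2) *Martingale differences:* Fix $N$, and put $k=\lceil n/N\rceil$ and $t_j=\min\{jk,n\}$. Let $\mathcal F_j=\sigma(X^n,S^{t_j},Y^{t_j})$, so that $\mathcal F_0=\sigma(X^n)$. Then $\imath-E[\imath|X^n]$ is the sum of the $N$ orthogonal variables

$$\zeta_j=E[\imath|\mathcal F_j]-E[\imath|\mathcal F_{j-1}],\qquad1\le j\le N.$$

To bound $\zeta_j$, let $\mathcal J$ omit the at most $2k$ positions $t_{j-1}<i\le t_{j+1}$. Let $\phi$ be $\imath_{\mathcal J}$ clipped to $[-nL,nL]$, and set it to zero where it is undefined. Clipping is 1-Lipschitz, so $|\imath-\phi|\le(|\imath|-nL)^++|\imath-\imath_{\mathcal J}|$. Applying (6) to $\emptyset$ and to $\mathcal J$ gives

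$$\|\imath-\phi\|_2\le2kL+4.\tag{7}$$

3) *Mixing:* We claim that some $\mathcal F_{j-1}$-measurable $\xi$ satisfies

$$\big\|E[\phi|\mathcal F_j]-\xi\big\|_2\le2nL\sqrt{\beta(k)}.\tag{8}$$

If $t_{j+1}=n$, take $\xi=\phi$. Otherwise $t_{j+1}=t_j+k$. The variable $\phi$ depends only on $G=(X^n,S^{t_{j-1}},Y^{t_{j-1}})$ and on the states and outputs after time $t_{j+1}$. The Markov property gives $E[\phi|\mathcal F_{j+1}]=\psi(G,S_{t_j+k})$ for a function $\psi$ with $|\psi|\le nL$. Consequently,

$$E[\phi|\mathcal F_j]=\int\psi(G,s)\,P_{S_{t_j+k}|S_{t_j}}(ds).$$

Define $\xi$ by the same integral against $P_{S_{t_j+k}}$. The two integrals differ by at most $2nL\,\mathbb V(P_{S_{t_j+k}|S_{t_j}},P_{S_{t_j+k}})$. Since $\mathbb V^2\le\mathbb V$, (8) follows.

4) *Conclusion:* Among $\mathcal F_{j-1}$-measurable variables, $E[\imath|\mathcal F_{j-1}]$ is the closest to $E[\imath|\mathcal F_j]$ in mean square. By (7) and (8),

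$$\|\zeta_j\|_2\le\big\|E[\imath|\mathcal F_j]-\xi\big\|_2\le2kL+4+2nL\sqrt{\beta(k)}.$$

This bound does not depend on $P$. Summing the squares gives $\limsup_nv_n\le4L^2/N$, and $N$ is arbitrary. ∎

## Appendix D: Proof of Theorem 2 (Capacity under mixing)

### A. Converse Proof

Let $\delta\downarrow0$ in Lemma 1.

### B. Achievability Proof

Let $R$ be the right side of (4). There is nothing to prove if $R=-\infty$. Otherwise $R\ge0$, and we fix $\varepsilon\in(0,1)$. Since $C_n$ is nondecreasing, $C_n(D+\varepsilon)\ge R-\varepsilon/3$ for infinitely many $n$.

1) *Input law:* For such $n$, let $P$ attain $C_n(D+\varepsilon)$ and put $I=nC_n(D+\varepsilon)$. We claim that $E[\imath|X^n=x]=I$ whenever $P(x)>0$.

Indeed, $P_t=(1-t)P+t\,\mathbf 1\{\cdot=x\}$ is feasible for small $t$ of either sign. In the notation of Appendix A, its mutual information is

$$I+t\big(E[\imath|X^n=x]-I\big)-D_{\mathrm{KL}}\big((1-t)\mu+t\mu_x\,\big\|\,\mu\big).$$

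The likelihood ratio in the last term is within $|t|/P(x)$ of one, so that term lies between $0$ and $t^2/P(x)^2$. Optimality at $t=0$ forces the linear coefficient to vanish.

2) *Analysis of the information density:* Put $\gamma=I-n\varepsilon/3$. Since $E[\imath|X^n]=I$, Chebyshev's inequality and Lemma 3 give $\mathbb P(\imath\le\gamma)\le9v_n/\varepsilon^2\le\varepsilon/2$ for large $n$.

3) *Codebook and estimation:* Lemma 2 with $\mathcal A=\mathcal A_n(D+\varepsilon)$ gives $P_c^{(n)}\le\varepsilon$ and $M\ge\frac\varepsilon2e^\gamma\ge e^{n(R-\varepsilon)}$ for large $n$. The estimators $g_i^*$ give $\Delta^{(n)}\le D+\varepsilon$. ∎

## Appendix E: Proof of Corollary 1 (Per-letter bounds)

Part 1 follows from Lemma 1 and $C_n\le U_n$.

For Part 2, a product law gives $E[\imath|X^n]=\sum_iE[\imath_{\{i\}}|X_i]$. The terms are independent, and each has second moment at most $4|\mathcal Y|$. Hence $\operatorname{Var}(\imath)\le n^2v_n+4n|\mathcal Y|=o(n^2)$.

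Markov's inequality gives $P(\mathcal A_n(D+\varepsilon))\ge\varepsilon/(D+\varepsilon)$. Apply Lemma 2 to this set with $\gamma=E[\imath]-n\varepsilon/3$. By Chebyshev's inequality and (2), the resulting code has rate at least $\frac1n\sum_iI(X_i;Y_i|S_i)-\varepsilon/2$ for large $n$.

For Part 3, $E[c(X^n)]$ depends only on the marginals of $X^n$. Replacing a law by the product of its marginals then preserves both feasibility and the per-letter sum, and it gives equality in (2). Thus $U_n=\bar C_n$, and Theorem 1 yields (1). ∎
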